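# Three time points suffice for exponentially long solution paths under the time-penalized perfect phylogeny model

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Ray *et al.* (2019) fit a given tree to noisy mutation frequencies exactly, under the *Perfect Phylogeny Model* (PPM), by following a piecewise linear path with at most one breakpoint per node. For samples ordered in time, they propose adding a total variation penalty with weight $C$, and they expect the model to remain exactly solvable. We ask how far efficient path following extends to this model.

**Results:** Consider a fixed tree with $q$ nodes and $p$ time points. For equal noise variances there is a sharp threshold. If $p=2$, the solution path in $C$ has at most $2q+2$ segments. If $p\ge3$ and $q\ge10$, the worst case is $2^{\Theta(pq)}$ segments, already when the tree is a chain. For arbitrary variances, two time points can give $q^{\Omega(\log q)}$ segments. With three time points and equal variances, frequencies with a common denominator polynomial in $q$ can give $2^{\Omega(\sqrt q)}$ segments. For such data it is NP-complete to decide whether a fitted frequency vanishes for some $C$ in a given interval. These lower bounds concern exact computation over a range of $C$, not the solution for a single $C$.

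## 1 Introduction

Bulk sequencing of an evolving population reports the fraction of cells that carry each mutation. The PPM explains these fractions by a tree of $q$ mutants and by the abundance of each mutant in each of $p$ samples. The tool EXACT (Ray *et al.*, 2019) scores every tree by a weighted least-squares fit. Each sample is fitted separately, in $\mathcal O(q^2)$ steps and without approximation. The speed comes from one structural fact: along a certain dual path, a constraint that becomes active stays active, so there are at most $q$ breakpoints.

When the samples form a time series, Ray *et al.* suggest penalizing changes in abundance between consecutive samples in the 1-norm. They conjecture that the penalized fit can still be computed exactly in finitely many steps. The natural method starts at penalty weight $C=0$, where their algorithm applies, and follows the solution as $C$ grows. The path is also what one needs in order to tune $C$ exactly, or to certify that a conclusion does not depend on $C$.

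The path is indeed finite, by a standard argument. What matters is its length, and we prove the following.

**1.** With equal variances, the path has $\mathcal O(q)$ segments for two time points. For $p\ge3$ time points and $q\ge 10$ it has $2^{\Theta(pq)}$ segments in the worst case (Theorems 4.1 and 4.2).

**2.** The linear bound for two time points holds whenever each variance is a position factor times a sample factor. For arbitrary variances, which EXACT allows, no polynomial bound holds (Theorem 4.2).

**3.** With three time points and equal variances, superpolynomial paths occur even for frequencies given by polynomially bounded counts. Unless P = NP, no polynomial-time algorithm can decide, for such data, whether a mutation is detected in a sample for all $C$ in a given interval (Theorem 4.3).

## 2 Background and Related Work

Jia *et al.* (2018) introduced the exact path algorithm for the PPM, and Ray *et al.* (2019) extended it to unequal variances. Schmidt and Raphael (2024) treat the fixed-tree fit under a 1-norm loss. None of these couples the samples in time. Myers *et al.* (2019) impose combinatorial constraints on longitudinal samples. Marangola *et al.* (2026) bound the same total variation that we penalize, and study how this reduces the number of trees consistent with noiseless data. We know of no earlier analysis of the path of the penalized PPM.

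The one-dimensional fused lasso on $n$ points has $\mathcal O(n)$ segments (Friedman *et al.*, 2007; Tibshirani and Taylor, 2011). Its weighted version has $\Theta(n^2)$ in the worst case (Bento *et al.*, 2018). The first step of our linear bound is a maximum principle like the one in Bento *et al.* (2018).

Exponential paths are known for support vector machines (Gärtner *et al.*, 2012) and for the lasso (Mairal and Yu, 2012). Sharma (2026) shows that it is weakly NP-complete to decide whether the lasso attains zero validation error in a given parameter interval. These constructions choose the feature matrix freely, so they do not apply to the PPM. In our chain example the design is the triangular matrix of ones, whose condition number is $\mathcal O(q)$, and only the observations are chosen. Our NP-completeness result holds in the strong sense.

We borrow several general ideas. Composing folds to double a number of oscillations is familiar from tent maps and neural networks (Telgarsky, 2016). Disser and Skutella (2015) use long parametric paths to search for solutions of NP-hard problems. Bounds of the form $n^{\Omega(\log n)}$ from recursive copying go back to parametric shortest paths (Carstensen, 1983). Lemma 3.2 is a form of the reduction to critical cones in variational analysis (Dontchev and Rockafellar, 2009).

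## 3 Materials and Methods

Let $T$ be a tree on $[q]$ with root $r$, and let $\bar v$ be the parent of $v$. Set $U_{v,u}=1$ if $v=u$ or $v$ is an ancestor of $u$, and $U_{v,u}=0$ otherwise. A *chain* is a path rooted at one end. For a $q\times p$ matrix, the subscript $v$ denotes row $v$. We write $x_+=\max\{x,0\}$. All proofs are in Supp. Mat. Sections 6 and 7.

### 3.1 Inference with a temporal penalty

Given observed frequencies $\hat F\in\mathbb R^{q\times p}$ and a matrix $D$ of positive weights, determined by the variances, the problem is

$$\min_M\ \frac12\|D\otimes(\hat F-UM)\|^2+C\sum_{s=1}^{p-1}\|M_{\cdot,s}-M_{\cdot,s+1}\|_1\quad\text{subject to } M\ge0,\ M^\top\mathbf 1=\mathbf 1. \tag{1}$$

Here $\otimes$ is the entrywise product. For equal variances we take all entries of $D$ equal to one, and write $D=1$.

The objective is strictly convex, so the minimizer $M^*(C)$ is unique and continuous in $C>0$. A *segment* is a maximal interval of positive length on which $M^*$ is affine.

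Every feasible $M$ has $(UM)_r=\mathbf 1$, so we may assume $\hat F_r=\mathbf 1$. Choosing the data is then the same as choosing a matrix $\hat M=U^{-1}\hat F$ whose columns sum to one. Define the *energy* $E$ and the Laplacian $L$ by

$$E(Y)=\frac12\sum_{v\ne r}\sum_{s=1}^p D_{v,s}^{-2}(Y_{v,s}-Y_{\bar v,s})^2,\qquad LY=\nabla E(Y).$$

For $m\in\mathbb R^p$, let $\psi(m)=\sum_s|m_s-m_{s+1}|$ if $m\ge0$, and $\psi(m)=+\infty$ otherwise. The next lemma extends the dual description of Ray *et al.* to (1).

**Lemma 3.1.** *$M=M^*(C)$ if and only if there are $Y\in\mathbb R^{q\times p}$ and $t\in\mathbb R^p$ such that*

$$M=\hat M+LY\qquad\text{and}\qquad t-Y_v\in C\,\partial\psi(M_v)\ \text{ for all } v. \tag{2}$$

### 3.2 Networks

One can read $Y$ as a set of points joined by springs along the edges of $T$. Suitable data confine each point to a cone of our choice, while changing $C$ moves a few designated points. We now make this precise, for $p\ge2$.

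Let $e_1,\dots,e_p$ be the standard basis, and define

$$g_s=(-1)^s(e_s-e_{s+1}),\qquad z=\sum_{s<p}g_s,\qquad \mathcal G=\{g_s:s<p\}\cup\{e_s:s\text{ odd}\}.$$

Note that $z_1=-1$. A *type* is a pair $(\beta,\Phi)$ with two properties. The *base row* $\beta\in\mathbb Z^p$ satisfies $g\cdot\beta\ge0$ for all $g\in\mathcal G$. The set $\Phi$ is contained in $Z(\beta)=\{g\in\mathcal G:g\cdot\beta=0\}$. The cone of the type is

$$K=\operatorname{cone}Z(\beta)+\operatorname{span}\Phi .$$

A node whose type has $Z(\beta)=\emptyset$, and hence $K=\{0\}$, is an *anchor*.

A *network* consists of $T$, $D$, a *load* matrix $\ell\in\mathbb R^{q\times p}$, and a labeling that gives each node a type or declares it a *driver*. We require at least one driver and one anchor. For $\tau\in[-1,1]$, the *equilibrium* $X(\tau)$ is the unique minimizer of

$$E(X)+\langle\ell,X\rangle\quad\text{subject to } X_v=-\tau z\text{ at drivers, and } X_v\in K_v\text{ elsewhere.} \tag{3}$$

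It is continuous in $\tau$. Loads at drivers do not affect it, so we always adjust one of them to make the columns of $\ell$ sum to zero.

**Lemma 3.2.** *For every network there are data $\hat F$, positive integers $C_0,\Gamma,N$, and an integer matrix $\beta$ such that*

$$N\,M^*\!\left(\frac{C_0-\tau/2}{N}\right)=\Gamma\beta+LX(\tau)+\ell\qquad\text{for all }\tau\in[-1,1]. \tag{4}$$

*The rows of $\beta$ are the given base rows, except at drivers and at one anchor. In addition:*

*(i) If the root is a driver, then $\hat F_v\in[0,1]^p$ for every $v$ whose subtree contains a driver or an anchor.*

*(ii) If $D=1$ and $\ell$ is rational, then $\hat F$ is rational.*

*(iii) If $p=3$, $D=1$, and the loads at typed nodes have entries in $\{-1,0,1\}$, then $N=q^{\mathcal O(1)}$, $N\hat F$ is integral, and the data can be computed in polynomial time.*

Since $X$ vanishes at an anchor, it is a linear function of $LX$. By (4), $X$ is therefore affine wherever $M^*$ is. To prove a lower bound, it is enough to build a network whose equilibrium has many linear pieces.

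### 3.3 A fold with three samples

In the rest of this section, $p=3$ and $D=1$. Table 1 lists the types we use. A node confined to a coordinate axis is a *scalar*, and we identify it with that coordinate.

| $\beta$ | $\Phi$ | Cone $K$ |
|---|---|---|
| $(1,2,1)$ | $\emptyset$ | $\{0\}$ |
| $(0,2,1)$ | $\{e_1\}$ | $\mathbb Re_1$ |
| $(0,2,1)$ | $\emptyset$ | $\mathbb R_{\ge0}e_1$ |
| $(1,1,1)$ | $\{g_1,g_2\}$ | $\xi_1+\xi_2+\xi_3=0$ |
| $(1,1,0)$ | $\{g_1,e_3\}$ | $\xi_1+\xi_2=0$ |
| $(0,0,0)$ | $\{e_1,g_2\}$ | $\xi_2+\xi_3\ge0$ |
| $(0,0,0)$ | $\mathcal G$ | $\mathbb R^3$ |

Table 1. Types for three samples, with $\xi\in\mathbb R^3$. Exchanging samples 1 and 3 gives their mirror images.

A *fold* is a path of five nodes whose cones are, in order,

$$\mathbb Re_1,\qquad \{\xi_1+\xi_2+\xi_3=0\},\qquad \{\xi_1+\xi_2=0\},\qquad \{\xi_2+\xi_3\ge0\},\qquad \mathbb Re_3 .$$

Its mirror image leads from $\mathbb Re_3$ back to $\mathbb Re_1$. We concatenate folds by alternating the two, with consecutive folds sharing an end node.

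**Lemma 3.3.** *If the ends of a fold are held at $xe_1$ and $ye_3$, its minimum energy is*

$$f(x,y)=\frac{29x^2+8xy+16y^2}{112}+\frac{(11x-40y)_+^2}{8400}. \tag{5}$$

*Replacing the half-space by $\mathbb R^3$ deletes the second term, and replacing it by the plane $\xi_2+\xi_3=0$ deletes the subscript $+$. In all three cases, the energy minus $(x^2+y^2)/8$ is convex.*

Differentiating (5) gives

$$\partial_yf(x,y)=\min\Big\{\frac{x}{14}+\frac{2y}{7},\ -\frac{x}{30}+\frac{2y}{3}\Big\}. \tag{6}$$

The two coefficients of $x$ have opposite signs. So moving $x$ away from zero, in either direction, pushes $y$ upward. This is the source of the exponential growth.

### 3.4 Composing folds

Each fold pushes back on the one before it, so folds do not simply compose as functions. The next lemma shows that geometrically decreasing loads control this feedback. It also allows two quadratic links,

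$$w_1(x,y)=\frac{(x-y)^2}{6},\qquad w_2(x,y)=\frac{x^2+y^2}{4}+\frac{(x+y)^2}{12}.$$

**Lemma 3.4.** *Let $f_1,\dots,f_m\in\{f,w_1,w_2\}$ and $\kappa_1,\dots,\kappa_m\in[0,3]$. Let $a_0=1$ and $0<a_k\le a_{k-1}/400$. With $x_0=\tau$, let $x_1(\tau),\dots,x_m(\tau)$ minimize*

$$\sum_{k=1}^m\Big(f_k(x_{k-1},x_k)+\frac{\kappa_k}{2}x_k^2+6a_kx_k\Big). \tag{7}$$

*Then $x_m(\tau)$ has finitely many zeros. Moreover, given a sign $\sigma_k\in\{\pm1\}$ for each $k$ with $f_k=f$, there is a zero $\tau\in[-1,1]$ at which $\sigma_kx_{k-1}(\tau)\ge a_m$ for all these $k$.*

If $n$ of the links are folds, $x_m$ thus has at least $2^n$ isolated zeros. No two of them lie on one linear piece, so $x_m$ has at least $2^n$ pieces.

### 3.5 Small loads from small integers

The loads in (7) are exponentially small. Side branches of the tree can produce them from integer loads.

A *cable* is a concatenation of the two linear variants of the fold in Lemma 3.3. After minimizing over its inner nodes, its energy is a quadratic form $\frac\alpha2x^2+\gamma xy+\frac{\alpha'}2y^2$ in its end scalars. We call $\gamma$ its *coupling*. The cable has *order* $\epsilon$ if $\epsilon/1000\le|\gamma|\le\epsilon$.

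**Lemma 3.5.** *Every cable has $\alpha,\alpha'\in[1/4,1]$. For every $\epsilon\in(0,1]$ there is a cable of order $\epsilon$ with $\mathcal O(1+\log(1/\epsilon))$ nodes, with a prescribed sign of $\gamma$, and with a prescribed axis, $e_1$ or $e_3$, at each end. For rational $\epsilon$ it can be found in polynomial time.*

Holding one end of a cable at the value 1 adds $\frac{\alpha'}2y^2+\gamma y$ to the energy of the other end, up to a constant. We call this a *bias cable*. In a network, we make the held end an anchor and put the load $-e_1$ or $-e_3$ on its neighbor.

## 4 Results

### 4.1 Three or more time points

**Theorem 4.1.** *(a) The path of (1) always has at most $6^{pq}$ segments.*

*(b) Let $p\ge3$ and $D=1$, and let $T$ be any rooted tree that contains an undirected path on $h\ge10$ nodes. There are rational data $\hat F$ for which the path of (1) has at least $2^{Bn}$ segments, where*

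$$B=\Big\lfloor\frac{p+1}{4}\Big\rfloor,\qquad n=2\Big\lfloor\frac{h-2}{8}\Big\rfloor-1 .$$

*If $T$ is a chain and $h=q$, the data can be taken in $[0,1]^{q\times p}$.*

Hence the worst case is $2^{\Theta(pq)}$, uniformly over $p\ge3$ and $q\ge10$. For three samples on a chain, the lower bound is at least $2^{(q-13)/4}$. For larger $p$, the proof divides the samples into bands of three and runs one sequence of folds back and forth along the chain.

**Remark.** The path of Ray *et al.* is parametrized by the multiplier of the constraint $M^\top\mathbf 1=1$, which amounts to varying the total abundance. Using that parameter does not help. If $T$ is a path rooted at its second node, the bound $2^{Bn}$ also holds for one fixed $C$ as $\mu$ varies in the constraint $M^\top\mathbf 1=\mu\mathbf 1$.

### 4.2 Two time points

**Theorem 4.2.** *Let $p=2$.*

*(a) If $D_{v,s}=d_vd'_s$ for positive vectors $d$ and $d'$, then for every tree and all data the path of (1) has at most $2q+2$ segments.*

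*(b) For all large $q$ there are a tree, positive weights $D$, and data $\hat F\in[0,1]^{q\times2}$ for which the path has at least $q^{(1/4-o(1))\log_2q}$ segments.*

In case (a), every dual constraint changes status at most once, as it does for a single sample. In case (b), we place no bound on the ratios between the weights.

### 4.3 Small counts and the choice of $C$

**Theorem 4.3.** *Restrict (1) to $p=3$, $D=1$, and data in $[0,1]^{q\times3}$ whose entries are integer multiples of $1/N$, where $N\le q^{c_0}$ for a suitable absolute constant $c_0$.*

*(a) For all large $q$, some such instance has $2^{\Omega(\sqrt q)}$ segments.*

*(b) Given such an instance, a leaf $w$, and multiples $0<C_1<C_2$ of $1/(2N)$, it is NP-complete to decide whether $M^*_{w,1}(C)=0$ for some $C\in[C_1,C_2]$.*

Because $w$ is a leaf, $M^*_{w,1}$ is also the fitted frequency of mutation $w$ in the first sample. Suppose that a held-out replicate measurement of this frequency equals zero. Then (b) shows that computing the smallest validation error over $[C_1,C_2]$ is NP-hard, even with a single held-out number.

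## 5 Discussion and Future Work

With equal variances, the monotonicity behind the algorithm of Ray *et al.* survives the temporal penalty for two time points and for no larger number. From three time points on, the trivial count of sign patterns is correct up to the constant in the exponent.

Two limits of these results should be stated. First, for one rational $C$, problem (1) is a convex quadratic program, and can be solved exactly in time polynomial in its bit length (Kozlov *et al.*, 1979). We do not exclude a fast direct algorithm that avoids the path. Second, the oscillations we construct are tiny, even when the data are coarse. The lower bounds apply to exact inference and do not rule out short approximate paths.

**Future work:** For two time points and arbitrary weights, we do not know whether $q^{\mathcal O(\log q)}$ is an upper bound. We also do not know whether $\sqrt q$ can be replaced by $q$ in Theorem 4.3(a).

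## References

Bento, J., Furmaniak, R. and Ray, S. (2018). On the complexity of the weighted fused lasso. arXiv:1801.04987.

Carstensen, P. (1983). *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan.

Disser, Y. and Skutella, M. (2015). The simplex algorithm is NP-mighty. *SODA*.

Dontchev, A. and Rockafellar, R. T. (2009). *Implicit Functions and Solution Mappings.* Springer.

Friedman, J., Hastie, T., Höfling, H. and Tibshirani, R. (2007). Pathwise coordinate optimization. *Ann. Appl. Stat.*, 1.

Gärtner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 3. arXiv:0903.4817.

Jia, B., Ray, S., Safavi, S. and Bento, J. (2018). Efficient projection onto the perfect phylogeny model. *NeurIPS*. arXiv:1811.01129.

Kozlov, M., Tarasov, S. and Khachiyan, L. (1979). Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.*, 20.

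Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. *ICML*. arXiv:1205.0079.

Marangola, J., Sheikholeslami, A. and Bento, J. (2026). Constraints on the perfect phylogeny mixture model and their effect on reducing degeneracy. arXiv:2512.24930.

Myers, M., Satas, G. and Raphael, B. (2019). Inferring tumor evolution from longitudinal samples. bioRxiv 526814.

Ray, S., Jia, B., Safavi, S., van Opijnen, T., Isberg, R., Rosch, J. and Bento, J. (2019). Exact inference under the perfect phylogeny model. arXiv preprint.

Schmidt, H. and Raphael, B. (2024). A regression based approach to phylogenetic reconstruction from multi-sample bulk DNA sequencing of tumors. *PLoS Comput. Biol.*

Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.

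Tibshirani, R. J. and Taylor, J. (2011). The solution path of the generalized lasso. *Ann. Statist.*, 39.

# Supplementary material

## 6 Proofs of the lemmas

**Proof of Lemma 3.1.** Since $T$ is connected, the matrices whose columns sum to one are exactly those of the form $M=\hat M+LY$. Summing $LY$ over the subtree of $v\ne r$ gives

$$(UM-\hat F)_{v,s}=D_{v,s}^{-2}(Y_{v,s}-Y_{\bar v,s}),$$

and the residual at the root is zero. The gradient of the quadratic term of (1) with respect to $M_u$ is the sum of the weighted residuals along the path from $r$ to $u$. This sum telescopes to $Y_u-Y_r$.

The function $\psi$ is polyhedral, so the Lagrange conditions are necessary and sufficient. If $\nu$ is the multiplier of $M^\top\mathbf 1=\mathbf 1$, they are (2) with $t=\nu+Y_r$. ∎

**Proof of Lemma 3.2.** *Base rows.* Give every driver but one the row $(2,1,2,1,\dots)$. Multiply the base row of one anchor by $q$, which does not change its cone. The sum $S$ of the rows defined so far has $g_s\cdot S>0$ for all $s$. Give the last driver the row $(1+\max_sS_s)\mathbf 1-S$.

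Now all columns of $\beta$ have the same sum $N_0$. Every driver has $g_s\cdot\beta_v\le-1$ for all $s$. Drivers and anchors have $\beta_v\ge\mathbf 1$.

*Constants.* The equilibrium is bounded on $[-1,1]$. By Carathéodory's theorem for cones, there is a positive integer $\Lambda$ such that, for all $\tau$ and every typed node $v$,

$$X_v(\tau)=\sum_{g\in Z(\beta_v)}c_g\,g,\qquad |c_g|\le\Lambda,\qquad c_g\ge0\text{ for }g\notin\Phi_v .$$

Let $P(\tau)=LX(\tau)+\ell$, and choose an integer $\Gamma>2\max_{\tau,v,s}|P_{v,s}(\tau)|$. Put $C_0=\Lambda+1$ and $N=\Gamma N_0$. Define $\bar Y_v=2C_0z$ at drivers, and $\bar Y_v=\Lambda\sum_{g\in\Phi_v}g$ elsewhere. We check (2) for

$$C=C_0-\tau/2,\quad t=Cz,\quad Y=\bar Y+X,\quad M=\Gamma\beta+P,\quad \hat M=\Gamma\beta+\ell-L\bar Y .$$

The matrix $\hat M$ does not depend on $\tau$, its columns sum to $N$, and $M=\hat M+LY$.

*Drivers.* Here $M_v>0$ and $g_s\cdot M_v<0$ for all $s$. Since $\psi(m)=\sum_s|g_s\cdot m|$ for $m\ge0$, we have $\partial\psi(M_v)=\{-z\}$. Also $Y_v=2Cz$, so $t-Y_v=-Cz$, as required.

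*Typed nodes.* Optimality in (3) gives $X_v\cdot P_v=0$, and $g\cdot P_v\ge0$ for $g\in Z(\beta_v)$, with equality for $g\in\Phi_v$. With the choice of $\Gamma$, this gives $g\cdot M_v\ge0$ for all $g\in\mathcal G$. In particular $M_v\ge0$, because its odd entries are nonnegative and each even entry is at least the preceding one.

Next, $Y_v=\sum_{g\in\mathcal G}\lambda_gg$, where $0\le\lambda_g\le2\Lambda\le2C$, and $\lambda_g=0$ outside $Z(\beta_v)$. We have $Y_v\cdot M_v=Y_v\cdot P_v=0$, so $\lambda_g=0$ whenever $g\cdot M_v>0$. Therefore

$$t-Y_v=\sum_{s<p}(C-\lambda_{g_s})g_s-\sum_{s\text{ odd}}\lambda_{e_s}e_s\in C\,\partial\psi(M_v).$$

Dividing $C,t,Y,M,\hat M$ by $N$ preserves (2). This proves (4) for the data

$$N\hat F=\Gamma U\beta+U(\ell-L\bar Y). \tag{8}$$

*Additional claims.* For a node $v\ne r$ as in (i), the entries of $(U\beta)_v$ lie in $[1,N_0-1]$. The last term of (8) does not depend on $\Gamma$, so (i) holds once $\Gamma$ exceeds the absolute values of its entries. Claim (ii) is immediate from (8).

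For (iii), apply Cauchy–Schwarz along the path from an anchor to $v$. This gives $\|X_v\|\le\sqrt{2qE(X)}$. Comparing $X$ with the feasible point that is zero at all typed nodes gives

$$E(X)\le\mathcal O(q)+\mathcal O(q)\sqrt{qE(X)}.$$

Hence $\|X_v\|=\mathcal O(q^2)$. For $p=3$ the set $\mathcal G$ is fixed, so we can take $\Lambda$ to be an absolute constant times $q^2$. The entries of $\beta$ are $\mathcal O(q)$ for the types of Table 1. (For other types, use a smallest base row with the same $Z(\beta)$; there are finitely many.) So $\Gamma$ and $N$ can be taken polynomial in $q$, and (8) is integral. ∎

**Proof of Lemma 3.3.** Write the inner nodes as

$$X_j=(1-j/4)\,xe_1+(j/4)\,ye_3+u_j,\qquad j=1,2,3.$$

The energy is $(x^2+y^2)/8+\frac12\sum_{i,j}A_{ij}\,u_i\cdot u_j$. Here $A$ is tridiagonal, with 2 on the diagonal and $-1$ beside it.

Let $n_1=(1,1,1)$, $n_2=(1,1,0)$, $n_3=(0,1,1)$, and $c=(3x+y,\ 2x,\ 3y)$. The constraints are $n_j\cdot u_j+c_j/4=0$ for $j=1,2$, and $n_3\cdot u_3+c_3/4\ge0$. Put $H_{ij}=4(A^{-1})_{ij}\,n_i\cdot n_j$, so that

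$$4A^{-1}=\begin{pmatrix}3&2&1\\2&4&2\\1&2&3\end{pmatrix},\qquad H=\begin{pmatrix}9&4&2\\4&8&2\\2&2&6\end{pmatrix}.$$

By Lagrange duality, the minimum energy is

$$\frac{x^2+y^2}{8}+\frac18\max_{\lambda\in\mathbb R^3,\ \lambda_3\le0}\big(2\lambda\cdot c-\lambda^\top H\lambda\big). \tag{9}$$

Maximizing over $\lambda_1$ and $\lambda_2$ turns the bracket into

$$\frac{15x^2+8xy+2y^2}{14}+\frac{2\lambda_3(40y-11x)-75\lambda_3^2}{14}.$$

Over $\lambda_3\le0$, the second fraction has maximum $(11x-40y)_+^2/1050$. This gives (5). The two variants correspond to $\lambda_3=0$ and to $\lambda_3$ unrestricted. In each case the maximum in (9) is a supremum of affine functions of $(x,y)$, and so is convex. ∎

**Proof of Lemma 3.4.** Each of $f,w_1,w_2$ is convex and continuously differentiable, with zero gradient at the origin. The formulas also show the following:

- $\partial_xf_k$ is 1-Lipschitz in $x$;
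- $\partial_yf_k$ increases in $y$ with slope at least $2/7$;
- $|\partial_xf_k(0,y)|\le|y|$.

Define $W_m=0$ and, for $k=m,\dots,1$,

$$V_k(y)=\frac{\kappa_k}{2}y^2+6a_ky+W_k(y),\qquad W_{k-1}(x)=\min_y\big(f_k(x,y)+V_k(y)\big).$$

These functions are convex. The function $W_{k-1}(x)-x^2/2$ is a minimum of concave functions, so it is concave. Hence $W_{k-1}$ is differentiable and $W_{k-1}'$ is 1-Lipschitz. Moreover, $W_{k-1}'(x)=\partial_xf_k(x,y)$ at the minimizing $y$.

We claim that $|W_k'(0)|\le a_k$, which is clear for $k=m$. If it holds for $k$, then $|V_k'(0)|\le7a_k$. The minimizer at $x=0$ then satisfies $|y|\le\frac72\cdot7a_k$. Thus $|W_{k-1}'(0)|\le25a_k\le a_{k-1}$, and the claim follows by induction. Consequently

$$a_k\le V_k'(y)\le11a_k\qquad\text{whenever }|y|\le a_k. \tag{10}$$

A sequence minimizes (7), for $\tau=x_0$, if and only if

$$\partial_yf_k(x_{k-1},x_k)+V_k'(x_k)=0\qquad\text{for all }k. \tag{11}$$

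We solve (11) backward for $x=x_{k-1}$, given $y=x_k$. For $w_1$ the unique solution is $x=y+3V_k'(y)$. For $w_2$ it is $x=-4y-6V_k'(y)$. For a fold, (6) turns (11) into

$$\min\Big\{\frac{x-x^-}{14},\ \frac{x^+-x}{30}\Big\}=0,\qquad x^-=-4y-14V_k'(y),\quad x^+=20y+30V_k'(y).$$

There are at most two solutions at each step, so $x_m(\tau)$ has finitely many zeros.

Now suppose $|y|\le a_k$. By (10), the solutions for $w_1$ and $w_2$ satisfy $|x|\le70a_k$. For a fold,

$$x^-\in[-158a_k,-10a_k],\qquad x^+\in[10a_k,350a_k].$$

Since $x^-<x^+$, both are solutions. In every case $|x|\le a_{k-1}$. So we can start from $x_m=0$, take the solution of sign $\sigma_k$ at each fold, and arrive at $|x_0|\le1$. This $x_0$ is the required $\tau$. ∎

**Proof of Lemma 3.5.** The two linear variants have

$$(\alpha,\gamma,\alpha')=\Big(\frac{29}{56},\frac1{14},\frac27\Big)\qquad\text{and}\qquad\Big(\frac{41}{75},-\frac1{30},\frac23\Big).$$

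Setting the inner scalars of a cable to zero shows that $\alpha,\alpha'\le1$. By (9), each link has energy at least one eighth of the sum of the squares of its ends. Hence $\alpha,\alpha'\ge1/4$.

Appending a link of the first variant multiplies $\gamma$ by $-\frac1{14}/(\alpha'+\frac{29}{56})$, which lies in $[-\frac1{10},-\frac1{22}]$. The prescribed end axes fix the parity of the number of links. Start with one or two links, according to this parity, and choose the first link so that $\gamma$ has the required sign. At this point $|\gamma|\ge1/660$.

Appending two links of the first variant preserves the sign and the end axes. It multiplies $\gamma$ by a factor in $[\frac1{484},\frac1{100}]$. Stop as soon as $|\gamma|\le\epsilon$. ∎

## 7 Proofs of the theorems

**Proof of Theorem 4.1.** (a) The *pattern* of $M$ records which entries are zero, and the signs of the differences $M_{v,s}-M_{v,s+1}$. There are at most $2^{pq}3^{(p-1)q}\le6^{pq}$ patterns, and the convex set $\partial\psi(M_v)$ depends only on the pattern.

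If $M^*(C)$ and $M^*(C')$ have the same pattern, then convex combinations of the corresponding solutions of (2) again solve (2). So each pattern occupies an interval of values of $C$, and $M^*$ is affine on that interval.

(b) The number $n$ is odd, and $4n+6\le h$. Take consecutive nodes $v_0,\dots,v_{4n+5}$ from one end of the given path, starting at the root if $T$ is a chain. Make $v_0$ a driver, and make the remaining nodes of the path beyond $v_{4n+5}$ anchors. Give all nodes off the path the type $(0,\mathcal G)$ and no load. Their cone is $\mathbb R^p$, so they copy the nearest path node and contribute no energy.

*Bands.* For $j\in[B]$, band $j$ consists of samples $4j-3$, $4j-2$ and $4j-1$. At each of $v_1,\dots,v_{4n+5}$, we choose one three-sample type for each band. Outside the bands, we fill the base row with 3 at even samples and 1 at odd samples. Then no generator involving a sample outside the bands belongs to $Z(\beta)$. The cone of the node is therefore the direct sum of the cones chosen for its bands.

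On $v_3,\dots,v_{4n+3}$, each band carries $n$ concatenated folds. They run left to right in odd bands, and right to left in even bands. As $n$ is odd, band $j$ starts on the axis $e_{4j-3}$ and ends on the axis $e_{4j-1}$.

At $v_1$ and $v_2$, band 1 has cone $\mathbb Re_1$ and the other bands have base row $(1,2,1)$. At $v_{4n+4}$ and $v_{4n+5}$, all bands have base row $(1,2,1)$. In particular, $v_{4n+5}$ is an anchor.

*Turns.* For $j<B$, we join band $j$ to band $j+1$. We do so at $v_{4n+4}$ if $j$ is odd, and at $v_2$ if $j$ is even. At that node, lower entry $4j$ of the base row from 3 to 1, and add $g_{4j-1}$ and $g_{4j}$ to $\Phi$. This adds to the cone the plane $\Pi$ of vectors that are supported on samples $4j-1,4j,4j+1$ and sum to zero.

In these three samples, one neighbor of the node is zero. The other neighbor is $(x,0,y)$, where $x$ is the last scalar of band $j$ and $y$ is the first scalar of band $j+1$. The turn contributes

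$$\min_{u\in\Pi}\ \frac12\|(x,0,y)-u\|^2+\frac12\|u\|^2=\frac{x^2+y^2}{2}-\frac14\Big(x^2+y^2-\frac{(x+y)^2}{3}\Big)=w_2(x,y).$$

*Ends.* The first coordinate of the driver is $\tau$. The three edges from $v_0$ to $v_3$ contribute $w_1(\tau,x_1)$ in sample 1, where $x_1$ is the first scalar of band 1. The other coordinates of the driver add a term that depends only on $\tau$. The last scalar of band $B$ has an outer neighbor that is zero in its sample, which adds half its square. This accounts for all of $E$.

Number the scalars at the ends of the folds $x_1,\dots,x_m$, in the order in which they are traversed. Put the load $6\cdot400^{-k}$ on $x_k$. After minimizing over all other variables, (3) becomes (7), with $Bn$ folds, $\kappa_m=1$, and all other $\kappa_k=0$. Lemmas 3.4 and 3.2 give at least $2^{Bn}$ segments. Lemma 3.2(i) and (ii) give the claims about the data. ∎

**Proof of the Remark.** Root the network above at $v_1$, hold the driver at zero, and add the load $\theta\mathbf 1$ at $v_1$, for $\theta\in[-1,1]$. Since $X_{v_1}=ue_1$, the first edge and this load contribute $\frac12u^2+\theta u$. Up to a constant, this is what the driver contributed at $\tau=-\theta$. So the scalars $x_k$ are the same as before.

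The verification in Lemma 3.2 now goes through with $C=C_0$ fixed and with $\theta\mathbf 1$ added to $\hat M_r$. This addition changes only the root row of $U\hat M$, which does not affect the minimizer. After division by $N$, we obtain the solutions for total abundance $\mu=1+\theta/N$. ∎

**Proof of Theorem 4.2.** (a) For $p=2$, the function $\psi$ is the support function of

$$\{\xi:\ \xi_1\le1,\ \xi_2\le1,\ \xi_1+\xi_2\le0\}.$$

Write $t-Y_v=(a_v,-b_v)$. The inclusion in (2) then says that

$$a_v\le C,\qquad b_v\ge-C,\qquad a_v\le b_v, \tag{12}$$

and that $M_v$ is a nonnegative combination of those of the normals $(1,0)$, $(0,1)$, $(1,1)$ whose constraints are tight. Let $\mathcal A,\mathcal B,\mathcal R$ be the sets of nodes at which the three constraints, respectively, are tight. Note that $\mathcal A\cap\mathcal B=\emptyset$.

If the two columns of $M^*(C)$ agree, the same matrix is optimal for all larger $C$. Let $C^*$ be the infimum of such $C$. For $C<C^*$ the columns differ and have equal sums, so both $\mathcal A$ and $\mathcal B$ are nonempty.

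The matrix $M^*$ determines $a$ and $b$ linearly, up to additive constants. These constants are fixed by $\max_va_v=C$ and $\min_vb_v=-C$. Thus $(a,b)$ is continuous on $(0,C^*)$. Apart from finitely many points, this range splits into open intervals on which $(a,b)$ is affine and $(\mathcal A,\mathcal B,\mathcal R)$ is constant.

Let $(\dot a,\dot b)$ be the derivative on such an interval. Then

$$\dot a=1\text{ on }\mathcal A,\qquad \dot b=-1\text{ on }\mathcal B,\qquad \dot a=\dot b\text{ on }\mathcal R. \tag{13}$$

Each row of $\dot M=-L(\dot a,-\dot b)$ lies in the span of its tight normals. These are the Lagrange conditions for minimizing, subject to (13),

$$\sum_{v\ne r}d_v^{-2}\,\big\|(\dot a_v,\dot b_v)-(\dot a_{\bar v},\dot b_{\bar v})\big\|_*^2,\qquad\text{where } \|(a,b)\|_*^2=(a/d_1')^2+(b/d_2')^2 .$$

The minimizer is unique, because $\mathcal A$ and $\mathcal B$ are nonempty. So if we apply one $\|\cdot\|_*$-nonexpansive map at every node, and the result still satisfies (13), then the map has moved no node.

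First clip both coordinates to $[-1,1]$. This preserves (13), so $|\dot a_v|,|\dot b_v|\le1$ for all $v$. It follows that $\dot a_v\ge\dot b_v$ on $\mathcal A\cup\mathcal B\cup\mathcal R$. Next project onto the half-plane $\{a\ge b\}$, in the norm $\|\cdot\|_*$. This fixes the nodes of $\mathcal A\cup\mathcal B\cup\mathcal R$, so it preserves (13). Hence $\dot a_v\ge\dot b_v$ for all $v$.

As $C$ grows, the slacks $C-a_v$ and $b_v+C$ therefore never decrease, and the slack $b_v-a_v$ never increases. So the disjoint sets $\mathcal A$ and $\mathcal B$ only shrink, and $\mathcal R$ only grows. The triple changes at most $2q$ times, and it determines the derivative. This gives at most $2q+1$ segments before $C^*$, and one after it.

(b) *Coordinates.* In a network with $p=2$, put $a=X_{v,1}-\tau/2$ and $b=-X_{v,2}-\tau/2$. We use four kinds of nodes:

- a driver has $a=b=\tau/2$;
- an anchor has $a=b=-\tau/2$;
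- a *scalar*, of type $((1,1),\{g_1\})$, has $a=b$;
- a *switch*, of type $(0,\{g_1\})$, has $a\ge b$.

An edge with *stiffnesses* $(\omega,\omega')$ has energy $\frac\omega2(\Delta a)^2+\frac{\omega'}2(\Delta b)^2$. Any positive stiffnesses can be obtained by choosing $D$. The map $(a,b)\mapsto(-b,-a)$ exchanges drivers and anchors, and preserves scalars and switches. So every network has a mirror copy in which all scalars are negated.

We allow zero stiffnesses for now, as long as the energy stays strongly convex in the free variables. We will need only finitely many strict inequalities. These persist when the zeros are replaced by small positive numbers at the end.

*Hinges.* Attach a switch to a scalar $u$ with stiffnesses $(0,\omega)$. Attach a new driver and a new anchor to the switch, each with stiffnesses $(\omega/2,0)$, and add the load term $-\omega\theta a$. Up to a term that depends only on $\tau$, these three nodes contribute

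$$\min_{a\ge b}\ \frac\omega2(u-b)^2+\frac\omega2(a-\theta)^2=\frac\omega4(u-\theta)_+^2 .$$

Exchanging the roles of $a$ and $b$ in the stiffnesses and the load gives $\frac\omega4(\theta-u)_+^2$.

Let $n$ be even and $\rho>0$. With $3n$ nodes and a load, we can give $u$ any positive multiple of a convex potential $\Psi$ with

$$\Psi'(u)=\text{const}+\frac{2}{n+1}\Big(\sum_{i\in[n]\text{ odd}}(u-i\rho)_+-\sum_{i\in[n]\text{ even}}(i\rho-u)_+\Big).$$

Between consecutive points $i\rho$, the slope of $\Psi'$ alternates between $1+\frac1{n+1}$ and $1-\frac1{n+1}$. Choose the constant so that $u-\Psi'(u)$ takes the values $\pm\rho/(2n+2)$, alternately, at $u=\rho,\dots,n\rho$. The corresponding values of the increasing function $u+\Psi'(u)$ lie in $(0,3n\rho)$.

*Recursion.* Suppose that a network with $S$ nodes has an output $x(\tau)$ with strictly alternating signs at $\tau_0<\dots<\tau_k$. Initially the output is a single driver, so $S=k=1$. Choose $\rho$ with $3n\rho<\min_j|x(\tau_j)|$.

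Attach a new scalar $u$ to the output, with energy $\epsilon\big(\frac12(x-u)^2+\Psi(u)\big)$. The old energy is strongly convex. So, as $\epsilon\to0$, the old variables tend to their former values, and $u$ tends to the solution of $u+\Psi'(u)=x$.

Next take a mirror copy of the old network, with output $\tilde x=-x$. Add a new output scalar $x'$, with energy $\epsilon'\big((x'-u)^2+\frac12(x'-\tilde x)^2\big)$. The result is again a tree. Letting $\epsilon'\to0$ and then $\epsilon\to0$, we get

$$3x'\to2u-x=u-\Psi'(u).$$

Between $\tau_j$ and $\tau_{j+1}$, the old output passes through the $n$ values $i\rho+\Psi'(i\rho)$, in increasing or decreasing order. So the limit of $x'$ changes sign at least $n-1$ times there. For small enough $\epsilon$ and $\epsilon'$, the new output has at least $(n-1)k$ sign changes. The new network has $2S+3n+2$ nodes.

After $j\ge1$ rounds, we have at most $2^j(3n+3)$ nodes and at least $(n-1)^j$ sign changes. The output has at least that many linear pieces. Take $j=\lfloor\frac12\log_2q\rfloor$, and the largest even $n$ with $3n+3\le\sqrt q$. Pad the tree to $q$ nodes by attaching anchors to an anchor, and root it at a driver. All leaves are drivers or anchors, so Lemma 3.2 completes the proof. ∎

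**Proof of Theorem 4.3.** (a) Take a driver, then two nodes with cone $\mathbb Re_1$, and then $n$ concatenated folds with end scalars $x_1,\dots,x_{n+1}$. The first three edges contribute $w_1(\tau,x_1)$.

Put $a_0=1$. For $k=1,\dots,n+1$, attach to $x_k$ a bias cable of order $6a_{k-1}/400$ with positive coupling, and call this coupling $6a_k$. Then

$$\frac{a_{k-1}}{400000}\le a_k\le\frac{a_{k-1}}{400},$$

so the $k$th cable has $\mathcal O(k)$ nodes. The network has $\mathcal O(n^2)$ nodes, and its energy reduces to (7) with all $\kappa_k\le1$.

Choose $n=\Theta(\sqrt q)$, pad with anchors as before, and root the tree at the driver. Lemmas 3.4 and 3.2 give $2^n$ segments, with data of the required form.

(b) *Membership in NP.* Guess a pattern with $M_{w,1}=0$. For a fixed pattern, condition (2), the sign constraints, and $C_1\le C\le C_2$ form a linear feasibility problem.

*The construction.* We reduce from 3-SAT, with $n$ variables and $J$ clauses. Let $\eta=a_{n+1}$ be as in (a), and put $\delta=10^{-8}\eta/J$.

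A *block* is the unpadded network of (a) with two more cables, called *taps*, at each of $x_1,\dots,x_n$. The two taps have order $\delta^2$ and couplings of opposite signs.

Let $x^\circ(\tau)$ be the equilibrium of a block when the far ends of all taps are held at zero. Lemma 3.4 applies, because each scalar has at most three cables. So for every $\sigma\in\{\pm1\}^n$ there is $\tau\in[-1,1]$ with

$$\sigma_ix_i^\circ(\tau)\ge\eta\qquad\text{for all }i\in[n]. \tag{14}$$

Fix a cable of order $\delta^2$, with both ends on the axis $e_1$ and with coupling $\gamma>0$. We call its copies *links*. Build a tree as follows.

- For each occurrence of a literal, take a copy of the block and a node $u\ge0$ with cone $\mathbb R_{\ge0}e_1$. Suppose the literal has variable $i$ and sign $\sigma$. The tap at $x_i$ whose coupling has sign $-\sigma$ ends at $u$, and we write this coupling as $-\sigma\gamma_u$. The other taps end in anchors.
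- For each clause, take a node $c\ge0$ with the same cone, and link it to its three literal nodes. Give it a bias cable of order $\delta^5$, with coupling $-\theta_1<0$.
- Link all clause nodes to one node $o$ with cone $\mathbb Re_1$. Give $o$ a bias cable of order $\delta^8$, with coupling $-\theta_2<0$.
- Join a leaf $w$ with cone $\mathbb R_{\ge0}e_1$ to $o$ by a single edge.

Root the tree at a driver. Its size is polynomial, since $\log(1/\delta)=\mathcal O(n+\log J)$.

Apply Lemma 3.2, and let $C_1,C_2=(C_0\mp\frac12)/N$. Part (i) of that lemma covers every node except $w$. For $w$, equation (8) gives $N\hat F_w=(\Lambda,2\Gamma,\Gamma)$, so $\hat F_w\in[0,1]^3$ as well.

At equilibrium, $w$ has the value $o_+$. By (4), $NM^*_{w,1}=o_+-o$. It remains to show that the formula is satisfiable if and only if $o(\tau)\ge0$ for some $\tau\in[-1,1]$.

*Equilibrium equations.* Let $x$ be the tapped scalar in the block of $u$. Optimality in $u$, $c$ and $o$ gives

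$$k_uu=(\gamma_u\sigma x-\gamma c)_+,\qquad k_cc=\Big(\theta_1-\gamma\sum u-\gamma o\Big)_+,\qquad k_oo+\min\{o,0\}=\theta_2-\gamma\sum c . \tag{15}$$

The first sum is over the literals of the clause, and the second is over all clauses. By Lemma 3.5, $k_u\in[\frac14,2]$, $k_c\in[\frac14,5]$ and $k_o\ge\frac14$.

By Lemma 3.3, the energy of a block is $\frac14$-strongly convex in $(x_1,\dots,x_{n+1})$. The node $u$ perturbs it by the linear term $-\sigma\gamma_uux$. Let $x^\circ$ denote the unperturbed value of $x$. From (15), $u\le4\gamma_u|x|$, and so

$$|x-x^\circ|\le4\gamma_uu\le16\delta^4|x|\le|x|/2 .$$

Hence $x$ and $x^\circ$ have the same sign, and $|x|\ge|x^\circ|/2$.

*Suppose that $o\ge0$ at some $\tau$.* The last equation of (15) gives $o\le4\delta^8$. It also gives $c\le\theta_2/\gamma\le1000\delta^6$ for every clause. The middle equation then gives

$$\gamma\sum u\ \ge\ \theta_1-k_cc-\gamma o\ \ge\ \frac{\delta^5}{1000}-5000\delta^6-4\delta^{10}\ >\ 0 .$$

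So each clause has a literal with $u>0$. For this literal $\sigma x>0$, and therefore $\sigma x^\circ>0$. All blocks have the same $x^\circ(\tau)$. Setting variable $i$ to true exactly when $x_i^\circ(\tau)>0$ thus satisfies the formula.

*Suppose that the formula is satisfiable.* Choose $\tau$ as in (14) for a satisfying assignment, and let $\bar c$ be the largest clause value. By (15),

$$|o|\le4\delta^8+4J\delta^2\bar c,\qquad \bar c\le4\delta^5+4\delta^2|o| .$$

Hence $\bar c\le5\delta^5$ and $|o|\le24J\delta^7$. A true literal has $\sigma x\ge\eta/2$, so

$$2u\ge\frac{\delta^2\eta}{2000}-5\delta^7,\qquad\text{and thus}\qquad u\ge\frac{\delta^2\eta}{5000}.$$

Every clause contains a true literal. For every clause, therefore,

$$\gamma\sum u\ \ge\ \frac{\delta^4\eta}{5\cdot10^6}\ \ge\ 20\delta^5\ >\ \theta_1+\gamma|o| .$$

By (15), all clause nodes vanish. The last equation of (15) then gives $o>0$. ∎
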